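\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}{\mathrm{vc}}

\begin{document}
\title{Entropy and Random Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mendelson and Vershynin that
bounds the $L_2$-entropy of a uniformly bounded class of functions by
its shattering dimension. The proof is one induction on the size of a
separated class, applied to an exponential moment of the length of the
longest shattered initial segment of a random sequence. It needs no
discretization, no concentration inequality and no reduction of the
domain, and it gives small explicit constants.

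The same argument applies to $L_p$-entropy and to classes that are
bounded only in $L_q$, where $2\le p<q$.
\end{abstract}

\section{Introduction}

Comparison of volumes shows that a ball in a $d$-dimensional normed
space can be covered by $(3/t)^d$ copies of itself shrunk by a factor
$t<1$. A bound of the same shape holds for a bounded class of
functions even when its linear span is infinite dimensional. The role
of $d$ is then played by the number of points at which the members of
the class can oscillate independently.

To make this precise, let $A$ be a class of real functions on a set
$\Omega$, and let $s>0$. A finite set $\sigma\subset\Omega$ is
\emph{$s$-shattered} by $A$ if there are levels $h(x)$, $x\in\sigma$,
with the following property: however we prescribe at each
$x\in\sigma$ one of the inequalities $f(x)\le h(x)$ and
$f(x)\ge h(x)+s$, some $f\in A$ satisfies all the prescriptions. The
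\emph{shattering dimension} $\vc(A,s)$ is the supremum of the sizes of
such sets. Given a probability measure $\mu$ on $\Omega$, for which
the functions are always assumed measurable, $N(A,t,L_2(\mu))$ denotes
the least number of closed $L_2(\mu)$-balls of radius $t$ that cover
$A$. Our purpose is to give a simple proof of the main theorem of
\cite{MV}, in the following form.

\begin{theorem}\label{main}
Let $A$ be a class of functions from $\Omega$ to $[-1,1]$, and let
$\mu$ be any probability measure on $\Omega$. Then
\[
  N(A,t,L_2(\mu))\le\Big(\frac{12}{t}\Big)^{4\,\vc(A,\,t/6)},
  \qquad 0<t<1.
\]
\end{theorem}

Since $12/t\le(2/t)^4$, this is the Mendelson--Vershynin bound
$(2/t)^{K\vc(A,ct)}$ with $K=16$ and $c=1/6$.

For $\{0,1\}$-valued classes an estimate of this kind is due to
R.~Dudley \cite{Du}, and its sharp form to D.~Haussler \cite{Ha}.
M.~Talagrand \cite{T92,T03} treated real-valued classes under a
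regularity assumption, with a power of $\log(2/t)$ in the entropy.
S.~Mendelson and R.~Vershynin \cite{MV} removed the assumption and
reduced the power to one. Their method was developed further by
M.~Rudelson and Vershynin \cite{RV}, and an exposition can be found in
\cite{vH}. Recently N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine
\cite{AHMW} obtained, by other means, $L_2$-covers with the best
possible relation between the radius and the shattering scale. Their
entropy bound has a cubed logarithm, so it does not contain
Theorem~\ref{main}.

The proofs of the theorem known to us follow the plan of \cite{MV}. An
iterated tail estimate produces one coordinate on which a separated
class splits well. Repeated splitting shows that the class, once
discretized, shatters many pairs consisting of a set and a level
function. Counting all possible pairs gives a bound that depends on
$|\Omega|$. To remove this dependence one passes to a small random
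subset of $\Omega$, using a concentration inequality and a union
bound. The size of the class then appears on both sides of an
inequality, which remains to be solved.

In the proof below the size of $\Omega$ never appears, and the
discretization, the counting, the extraction of a subset and the final
inequality all disappear. The tail estimate is replaced by one use of
Minkowski's inequality. What remains is two short lemmas and an
induction that compares them.

Several of the ideas are borrowed. Splitting a class across a gap,
with an induction on the square root of its cardinality, comes from
\cite{MV}; Lemma~\ref{split} is an averaged counterpart of the
separation lemmas of \cite{MV} and \cite[Lemma 3.3]{RV}. The
observation that a set shattered by both parts of a class extends by
one point is the one behind A.~Pajor's form of the Sauer--Shelah lemma
\cite{Pa}, and it was used for real-valued classes in \cite{ABCH} and
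\cite{MV}. The probability of shattering a random tuple was used as a
measure of the size of a binary class by Hanneke \cite{Han} and by
S.~Goel, Hanneke, Moran and A.~Shetty \cite{GHMS};
Lemma~\ref{glue} is a real-valued, generating function version of an
inclusion--exclusion argument from \cite{GHMS}. The closest work for
binary classes is that of Hanneke and A.~Shaeiri \cite{HS}, whose
method of weighted shattering gives Haussler's bound up to a factor of
three in the exponent. What we add is the use of random levels, the
averaged splitting lemma with its proof, and the direct comparison of
the two lemmas.

Section~\ref{s:proof} contains the whole proof of Theorem~\ref{main}.
Section~\ref{s:appl}, on which that proof does not depend, deals with
unbounded classes and convex bodies.

The argument runs as follows. Choose a point and a level at random,
and split a $t$-separated class $A$ into the functions below the level
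and those at least $t/6$ above it. For any notion of size of a class,
call the \emph{gain} of the split the amount, if any, by which the
sizes of the two parts together exceed the size of $A$. Put
$\lambda=(12/t)^2$. If size means $|A|^{1/2}$, the expected gain is
\emph{at least} $1/\lambda$ times the size. Now draw independent points
and levels, and let $D$ be the number of them that $A$ shatters before
it first fails. If size means $\E\lambda^D$, the expected gain is
\emph{at most} $1/\lambda$ times the size. Induction then gives
$|A|^{1/2}\le\E\lambda^D$, and $D$ never exceeds the shattering
dimension.

\section{The Proof of Theorem \ref{main}}\label{s:proof}

Fix $0<t<1$ and set
\[
  s=t/6,\qquad \lambda=(12/t)^2 .
\]
A class is \emph{$t$-separated} if $\|f-g\|_{L_2(\mu)}>t$ for any two
distinct members $f,g$. Until the proof of the theorem itself, all
classes are finite and consist of functions from $\Omega$ to $[-1,1]$.
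In particular, all the events we consider are measurable. We write
$u_+=\max(u,0)$.

A \emph{cut} is a pair $z=(x,h)\in\Omega\times\R$. It determines two
disjoint \emph{parts} of a class $A$,
\[
  A_z^-=\{f\in A: f(x)\le h\},\qquad
  A_z^+=\{f\in A: f(x)\ge h+s\}.
\]
In a \emph{random cut}, $x$ has law $\mu$, and $h$ is independent of
$x$ and uniform in $[-1,1]$.

\subsection*{Splitting a separated class}

\begin{lemma}\label{split}
If $A$ is $t$-separated, $|A|\ge2$, and $z$ is a random cut, then
\[
  \E_z\big(|A_z^-|^{1/2}+|A_z^+|^{1/2}-|A|^{1/2}\big)_+
  \ \ge\ \frac{|A|^{1/2}}{\lambda}.
\]
\end{lemma}

\begin{proof}
Define three functions of $z=(x,h)$, with values in $[0,1]$, by
\[
  a=\big(|A_z^-|/|A|\big)^{1/2},\qquad
  b=\big(|A_z^+|/|A|\big)^{1/2},\qquad
  \gamma=(a+b-1)_+ .
\]
We must show that $\E_z\gamma\ge(t/12)^2$. Observe that
\begin{equation}\label{ab}
  2ab=(1-a^2-b^2)+(a+b+1)(a+b-1)\le(1-a^2-b^2)+3\gamma .
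\end{equation}
Fix $x$. The number $1-a^2-b^2$ is the proportion of those $f\in A$
for which $f(x)-s<h<f(x)$, so its integral over $h$ is at most $s$.
Hence
\begin{equation}\label{intab}
  \int_{-1}^1 2ab\,dh\le s+3\int_{-1}^1\gamma\,dh=s+6\,\E_h\gamma .
\end{equation}

Let $f,g$ be independent and uniformly distributed in $A$. If
$f(x)\le h\le g(x)-s$, or the same holds with $f$ and $g$ exchanged,
then the cut $(x,h)$ puts $f$ and $g$ in opposite parts. Therefore
\begin{equation}\label{layer}
  |f(x)-g(x)|\le s+\int_{-1}^1
  \mathbf 1\{\text{$(x,h)$ puts $f,g$ in opposite parts}\}\,dh .
\end{equation}
For fixed $h$ the event in braces has probability $2a^2b^2$. By
Minkowski's integral inequality and \eqref{intab},
\[
  \big(2\,\E_{f,g}|f(x)-g(x)|^2\big)^{1/2}
  \le\sqrt2\,s+\int_{-1}^1 2ab\,dh
  \le 3s+6\,\E_h\gamma .
\]
Now take $L_2(\mu)$-norms in $x$. The norm of the left side is at
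least $t$, because $f\ne g$ with probability at least $1/2$. Since
$3s=t/2$ and $(\E_h\gamma)^2\le\E_h\gamma$, we obtain
$t\le t/2+6(\E_z\gamma)^{1/2}$, as required.
\end{proof}

\subsection*{Shattering a random sequence}

Say that $A$ \emph{shatters} a sequence of cuts $z_1,\dots,z_m$, where
$z_i=(x_i,h_i)$ and $m\ge0$, if
\[
  A\cap A_{z_1}^{\theta_1}\cap\dots\cap A_{z_m}^{\theta_m}\ne\emptyset
  \qquad\text{for all }\theta\in\{-,+\}^m .
\]
The points $x_i$ are then distinct, since $x_i=x_j$ and $h_i\le h_j$
imply $A_{z_i}^-\cap A_{z_j}^+=\emptyset$. Thus they form an
$s$-shattered set, and $m\le\vc(A,s)$.

Let $z_1,z_2,\dots$ be independent random cuts. Let $D(A)$ be the
largest $m$ such that $A$ shatters $z_1,\dots,z_m$, with the
convention $D(\emptyset)=-1$. Define
\[
  W(A)=\E\,\lambda^{D(A)} .
\]
Then $W(A)\le\lambda^{\vc(A,s)}<\infty$ for nonempty $A$, and
$W(A)=1$ if $|A|=1$.

\begin{lemma}\label{glue}
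If $A$ is nonempty and $z$ is a random cut, then
\[
  \E_z\big(W(A_z^-)+W(A_z^+)-W(A)\big)_+\ \le\ \frac{W(A)}{\lambda}.
\]
\end{lemma}

\begin{proof}
Take $z$ independent of $z_1,z_2,\dots$, and let $D'$ be the length of
the longest initial segment of $z,z_1,z_2,\dots$ shattered by $A$.
Then $D'$ has the same law as $D(A)$. The class $A$ shatters
$z,z_1,\dots,z_m$ exactly when both $A_z^-$ and $A_z^+$ shatter
$z_1,\dots,z_m$. So the smaller of the numbers $D(A_z^-)$ and
$D(A_z^+)$ equals $D'-1$. The larger is at most $D(A)$, since both
parts are subsets of $A$. Consequently
\[
  \lambda^{D(A_z^-)}+\lambda^{D(A_z^+)}-\lambda^{D(A)}
  \le\lambda^{D'-1}.
\]
Averaging over $z_1,z_2,\dots$ and then taking positive parts gives
\[
  \big(W(A_z^-)+W(A_z^+)-W(A)\big)_+
  \le\E\big[\lambda^{D'-1}\,\big|\,z\big].
\]
The right side has mean $W(A)/\lambda$.
\end{proof}

\begin{proposition}\label{compare}
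Every nonempty $t$-separated class $A$ satisfies $|A|^{1/2}\le W(A)$.
\end{proposition}

\begin{proof}
Let $A$ be a counterexample of least cardinality, so that $|A|\ge2$
and $W(A)<|A|^{1/2}$. For every cut $z$,
\[
  \big(|A_z^-|^{1/2}+|A_z^+|^{1/2}-|A|^{1/2}\big)_+
  \le\big(W(A_z^-)+W(A_z^+)-W(A)\big)_+ .
\]
Indeed, if one of the parts is empty, the left side is zero. Otherwise
both parts are nonempty proper subsets of $A$, and
$|A_z^\pm|^{1/2}\le W(A_z^\pm)$ by minimality. Taking expectations and
using Lemmas \ref{split} and \ref{glue}, we get
$|A|^{1/2}/\lambda\le W(A)/\lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Now $A$ may be infinite. We can assume that it is nonempty and that
$d=\vc(A,s)$ is finite. By Proposition~\ref{compare}, every nonempty
finite $t$-separated subset $B$ of $A$ satisfies
\[
  |B|\le W(B)^2\le\lambda^{2d}=(12/t)^{4d}.
\]
Choose such a subset of the largest cardinality. No function of $A$
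can be added to it, so the balls of radius $t$ centered at its members
cover $A$.
\end{proof}

\noindent\textbf{Remark.} Lemma~\ref{glue} holds for any law of the
random cut, any $\lambda\ge1$ and any nonempty finite class of real
functions. The norm and the boundedness assumption enter only through
Lemma~\ref{split}.

\section{Applications: Unbounded Classes and Convexity}\label{s:appl}

By the remark, to change the hypotheses of Theorem~\ref{main} one only
has to revisit Lemma~\ref{split}. As an example we recover, for
$p\ge2$, an estimate of Rudelson and Vershynin \cite[(2.10)]{RV}, with
a shattering scale that does not depend on $p$ or $q$.

\begin{theorem}\label{pq}
Let $2\le p<q<\infty$, and let $A$ be a class of real functions on a
probability space $(\Omega,\mu)$ such that $\|f\|_{L_q(\mu)}\le1$ for
all $f\in A$. Then
\[
  N(A,t,L_p(\mu))\le\Big(\frac2t\Big)^{K\,\vc(A,\,t/6)},
  \qquad 0<t<1,
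\]
where $K$ depends only on $p$ and $q$.
\end{theorem}

\begin{proof}
As before, it is enough to bound $|A|$ when $A$ is finite,
$t$-separated in $L_p(\mu)$, and has at least two members. Keep
$s=t/6$, and define $a$, $b$, $\gamma$ as in Lemma~\ref{split}, with
the exponent $1/p$ in place of $1/2$. Since $p\ge2$, inequality
\eqref{ab} gives $2ab\le(1-a^p-b^p)+3\gamma$, and $1-a^p-b^p$ has
integral $s$ over $h\in\R$. Inequality \eqref{layer} holds with the
integral extended to $\R$, and the event in it now has probability
$2a^pb^p$. By Minkowski's inequality,
\[
  \big(2\,\E_{f,g}|f(x)-g(x)|^p\big)^{1/p}
  \le 2^{1/p}s+4^{1/p}\int_\R ab\,dh
  \le 3s+3\int_\R\gamma\,dh .
\]
Taking norms in $x$, we find that
\begin{equation}\label{total}
  \Big\|\int_\R\gamma\,dh\Big\|_{L_p(\mu)}\ge\frac t6 .
\end{equation}

Put $M(x)=(\E_f|f(x)|^q)^{1/p}$, so that $\|M\|_{L_p(\mu)}\le1$.
Markov's inequality gives $\gamma\le\min(a,b)\le M(x)|h|^{-q/p}$ for
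$h\ne0$. Hence the levels $|h|>R$ contribute at most
$\frac{2p}{q-p}R^{1-q/p}$ to the norm in \eqref{total}. This is at
most $t/12$ if $R=(2/t)^C$ with a large enough $C=C(p,q)>0$.

Let the level of the random cut be uniform in $[-R,R]$. Then
\eqref{total} yields
\[
  \frac t{12}\le 2R\,\|\E_h\gamma\|_{L_p(\mu)}
  \le 2R\,(\E_z\gamma)^{1/p}.
\]
This is Lemma~\ref{split} with the exponent $1/p$ and with
$\lambda=(24R/t)^p$. The proof of Proposition~\ref{compare}, with the
same change of exponent, now gives
$|A|^{1/p}\le W(A)\le\lambda^{\vc(A,s)}$. The theorem follows with
$K=(C+5)p^2$.
\end{proof}

Taking $q=2p$, we obtain the $L_p$ version of Theorem~\ref{main} noted
in \cite{MV} for all finite $p\ge2$. For $0<p<2$ it follows from
Theorem~\ref{main} itself, because
$\|\cdot\|_{L_p(\mu)}\le\|\cdot\|_{L_2(\mu)}$.

Finally we record the geometric form of the theorem,
\cite[Corollary 2]{MV}, with the constants obtained here. Write
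$B_2^n$ for the Euclidean unit ball, and $N(B,rB_2^n)$ for the least
number of Euclidean balls of radius $r$ that cover $B$.

\begin{corollary}
Let $B\subset[-1,1]^n$ be a nonempty compact convex set, and let
$0<t<1$. Let $d$ be the largest size of a set
$\sigma\subset\{1,\dots,n\}$ for which the coordinate projection
$P_\sigma B$ contains a translate of the cube $[0,t/6]^\sigma$. Then
\[
  N(B,t\sqrt n\,B_2^n)\le(12/t)^{4d}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with the uniform measure on $\{1,\dots,n\}$.
It remains to check that $\vc(B,s)\le d$ for $s=t/6$. Suppose that
$\sigma$ is $s$-shattered with levels $h$, and let
$y\in h+[0,s]^\sigma$. Given $u\in\R^\sigma$, choose $f\in B$ with
$f(i)\ge h(i)+s$ where $u(i)>0$, and $f(i)\le h(i)$ on the rest of
$\sigma$. Then $\langle u,P_\sigma f\rangle\ge\langle u,y\rangle$. So
no hyperplane strictly separates $y$ from $P_\sigma B$, which means
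that $y\in P_\sigma B$.
\end{proof}

The bound on Gaussian processes, the optimal form of Elton's theorem
and the criterion for the uniform Donsker property in
\cite[Section 3]{MV} use the entropy theorem only through its
statement. Their derivations therefore apply to Theorem~\ref{main}
without change.

\begin{thebibliography}{AHMW}

\bibitem[ABCH]{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi,
D. Haussler, \emph{Scale-sensitive dimensions, uniform convergence,
and learnability}, J. ACM 44 (1997), 615--631.

\bibitem[AHMW]{AHMW} N. Alon, S. Hanneke, S. Moran, T. Waknine,
\emph{Uniform convergence at optimal rate and scale},
arXiv:2610.24336 (2026).

\bibitem[Du]{Du} R. M. Dudley, \emph{Central limit theorems for
empirical measures}, Ann. Probab. 6 (1978), 899--929.

\bibitem[GHMS]{GHMS} S. Goel, S. Hanneke, S. Moran, A. Shetty,
\emph{Adversarial resilience in sequential prediction via abstention},
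arXiv:2306.13119 (2023).

\bibitem[Han]{Han} S. Hanneke, \emph{Activized learning: transforming
passive to active with improved label complexity}, J. Mach. Learn.
Res. 13 (2012), 1469--1587.

\bibitem[HS]{HS} S. Hanneke, A. Shaeiri, \emph{Shattering, stars, and
thresholds}, arXiv:2612.37345 (2026).

\bibitem[Hau]{Ha} D. Haussler, \emph{Sphere packing numbers for
subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis
dimension}, J. Combin. Theory Ser. A 69 (1995), 217--232.

\bibitem[MV]{MV} S. Mendelson, R. Vershynin, \emph{Entropy and the
combinatorial dimension}, Invent. Math. 152 (2003), 37--55.

\bibitem[Pa]{Pa} A. Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces
de Banach}, Hermann, Paris, 1985.

\bibitem[RV]{RV} M. Rudelson, R. Vershynin, \emph{Combinatorics of
random processes and sections of convex bodies}, Ann. of Math. 164
(2006), 603--648; arXiv:math/0404192.

\bibitem[T 92]{T92} M. Talagrand, \emph{Type, infratype and the
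Elton--Pajor theorem}, Invent. Math. 107 (1992), 41--59.

\bibitem[T 03]{T03} M. Talagrand, \emph{Vapnik--Chervonenkis type
conditions and uniform Donsker classes of functions}, Ann. Probab. 31
(2003), 1565--1582.

\bibitem[vH]{vH} R. van Handel, \emph{Probability in High Dimension},
lecture notes, Princeton University, 2014.

\end{thebibliography}

\end{document}
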